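# Tracking Convex Models over Distributed Streams with Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex losses $f_1,\dots,f_T$ arrive one at a time at $k$ sites, and a coordinator must hold at every moment an $\varepsilon$-minimizer of the average loss so far. We determine, up to logarithmic factors, how many messages this takes in high dimension. For $G$-Lipschitz, $\mu$-strongly convex losses with condition number $\kappa$, the answer is $\sqrt{k\kappa}\,M\log T$, where $M=G/\sqrt{\mu\varepsilon}$ and $k,\kappa\le M^2$. For well-conditioned losses this improves on periodic retraining by a factor $\sqrt k$, and matches the cost of merely counting the losses to relative error $1/M$. We also find the optimal rates without strong convexity and without smoothness. Our protocol is correct at all times, even when the data depend on its past outputs. It keeps gradient sums cached at old models, one for each dyadic age, and corrects each by polling a few sites. The lower bounds hold for arbitrary randomized protocols with bounded message length, with no linear-span or oracle assumption. They rest on an encoding of pointer chasing by smooth convex functions.

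## 1 Introduction

The subject of this paper is the following tracking problem.

**Problem 1.1.** *There are $k$ sites, each connected to a coordinator. At each time $t=1,\dots,T$, a convex function $f_t:\mathbb R^d\to\mathbb R$ is given to one site. Let $F_t=\frac1t\sum_{s\le t}f_s$, and let $W$ be a known closed convex set. Using as few messages as possible, the coordinator must hold at every time $t$ a model $\hat x_t\in W$ that is $\varepsilon$-accurate:*
$$F_t(\hat x_t)-\min_WF_t\le\varepsilon .$$

The communication model is that of continuous distributed monitoring [CMY08], where nearly tight bounds are known for counts, frequencies and ranks [HYZ12]. Problem 1.1 asks for such bounds for a trained model. It arises in several settings.

- **Federated learning on streams.** Devices collect data at different rates and from different distributions, and a server maintains a model of the pooled data.
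- **Monitoring statistical models.** Protocols exist for least squares [GKS15] and for maximum likelihood in Bayesian networks [ZTC18]. They use a finite list of additive sufficient statistics, which models such as logistic regression do not have.
- **Data that react to the model.** A deployed model influences what is observed next, so the guarantee should cover adaptively chosen streams.

The obvious protocol retrains whenever the model may have become stale. This happens about $M$ times while the stream doubles in length, for a parameter $M$ defined in Section 2.1. Every retraining contacts all sites, so a doubling costs at least $kM$ messages. To do better, the coordinator must usually update the model without hearing from most sites. The difficulty is that moving the model changes the gradient of every old loss at every site.

Our main result is a protocol that, for well-conditioned losses, uses $\tilde O(\sqrt k)$ messages per update, together with lower bounds showing that its dependence on $k$, $\varepsilon$ and the condition number is optimal.

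The starting point is the online sampler of Lee, Mangoubi and Vishnoi [LMV19]. They keep a sum of gradients evaluated at old points and correct it with a small batch. The correction has low variance because the minimizer drifts slowly. They assume that the drift over one doubling is comparable to the accuracy they need, whereas ours can be $M$ times larger. We therefore keep a cached sum for each dyadic age. An older cache needs a larger correction, but is corrected less often.

## 2 Our algorithm and results

### 2.1 Assumptions

**Assumption 1 (Regularity, with constants $G,L$).** Each $f_t$ is convex on $\mathbb R^d$, its subgradients at points of $W$ have norm at most $G$, and it is $L$-smooth (its gradient is $L$-Lipschitz). We allow $L=\infty$, meaning no smoothness.

**Assumption 2 (Scale, with constant $\mu$ or $D$).** One of the following holds.

- **(S)** Each $f_t$ is $\mu$-strongly convex. We set $R=\sqrt{\varepsilon/\mu}$ and $\omega=2$.
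- **(C)** $W$ has diameter at most $D$. We set $R=D$ and $\omega=1$.

Define
$$M=\frac{GR}{\varepsilon},\qquad \kappa=\min\Big\{\frac{LR^2}{\varepsilon},M^2\Big\},\qquad 
\Gamma=\begin{cases}\sqrt{k\kappa}&\text{in case (S)},\\ \sqrt k+\min\{\kappa,\sqrt{k\kappa}\}&\text{in case (C)}.\end{cases}$$
Throughout we assume $\kappa\ge1$ and $k\le M^2$. The second condition is the usual one in count tracking. It says that there are no more sites than the number of samples needed to learn to accuracy $\varepsilon$.

**Assumption 3 (Communication).** A party acts only when it receives a loss or a message. Messages are delivered in the order sent, and all communication caused by one arrival ends before the next arrival. Sites know their own losses completely, and local computation is free.

A stream is *adaptive* if $f_t$ and its site may depend on $\hat x_1,\dots,\hat x_{t-1}$. The adversary does not see the messages.

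### 2.2 Algorithm for distributed tracking

We describe the protocol for $LR^2/\varepsilon\le k$. In the opposite regime periodic retraining turns out to be optimal, and we treat it in Section 5.4.

The coordinator updates the model at moments called *ticks*. At each tick it runs the following variance-reduced gradient method, requesting each gradient from the site that holds the loss.

> **Algorithm 1 (Refine).** *Input:* a convex set $V$, a point $y\in V$, an estimate $g$ of the full gradient at $y$, and $L$-smooth losses $\psi_1,\dots,\psi_N$.
>
> 1. Set $w_0=y$ and $\eta=1/(128L)$.
> 2. For $r=1,\dots,N$, set $g_r=g+\nabla\psi_r(w_{r-1})-\nabla\psi_r(y)$ and $w_r=\mathrm{Proj}_V(w_{r-1}-\eta g_r)$.
> 3. Return $\frac1N\sum_{r=1}^Nw_r$.

The main task is to supply $g$. We group ticks into *epochs* of $K=2^J$ ticks. Here $K$ is the largest power of two not exceeding $\sqrt{k/\kappa}$ in case (S), or $\sqrt k$ in case (C). In particular $K\le M$. For a failure probability $\delta$ and a large absolute constant $C$, put
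$$\Lambda=\Big\lceil C\ln\frac{M\ln T}{\delta}\Big\rceil,\quad A=10^8\Lambda(J+1)^2,\quad N=\lceil10^4\Lambda(1+16\kappa)\rceil,\quad q=\lceil AM^3\rceil .$$

Each site treats each loss as $q$ identical *items* that arrive consecutively. This does not change the average loss at the original times. Here and in Section 5, $t$ counts items. The site that receives the first loss sends its minimizer over $W$, and the first epoch starts at time $q$.

Let $\phi_s(x)=(\nabla f_s(x),G)\in\mathbb R^{d+1}$. The last coordinate lets us estimate the number of items along with their gradient sum. For $1\le i\le K$, let $h(i)$ be the largest power of two dividing $i$.

The coordinator does not know where new items are, so it cannot sample them itself. Instead, sites sample items in advance and announce them in short messages called *tickets*.

> **Algorithm 2 (One epoch).** *Input:* the current model $x_0$, at time $t_0=n$.
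>
> 1. **Synchronize.** Put $y_0=x_0$. Collect each site's count and average gradient at $y_0$. Set $\hat S_0=\sum_{s\le n}\phi_s(y_0)$ and broadcast $n$.
> 2. **Issue tickets.** Sites issue tickets independently, for old items now and for new items on arrival.
>    - For each $i\le K$, every item gets a *correction ticket for $i$* with probability $p_{h(i)}$, where $p_h=A\kappa h^\omega/n$. It also gets a $\mathrm{Poisson}(2N/n)$ number of *step tickets for $i$*.
>    - For each $h\in\{1,2,4,\dots,K\}$, every new item gets an *arrival ticket of level $h$* with probability $p'_h=AhM/n$.
>    - Every new item gets a *clock ticket* with probability $128M\Lambda/n$. It is sent last, and the site waits for an acknowledgement.
> 3. **Update.** Tick $i$ occurs at the time $t_i$ of the epoch's $(16\Lambda i)$-th clock ticket. Put $y_i=x_{i-1}$, $h=h(i)$ and $i'=i-h$.
>    - Let $\mathcal C_i$ be the items $s\le t_{i'}$ with a correction ticket for $i$. Let $\mathcal A_i$ be the items $t_{i'}<s\le t_i$ with an arrival ticket of level $h$. Compute
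>    $$\hat S_i=\hat S_{i'}+\frac1{p_h}\sum_{s\in\mathcal C_i}\big(\phi_s(y_i)-\phi_s(y_{i'})\big)+\frac1{p'_h}\sum_{s\in\mathcal A_i}\phi_s(y_i).\tag{1}$$
>    - Write $\hat S_i=(u,G\hat t)$. Shuffle the step tickets for $i$ of the items $s\le t_i$, and take the first $N$.
>    - Run Algorithm 1 on those items with $y=y_i$, $g=u/\hat t$ and $V=W\cap\mathrm B(y_i,2R)$. Publish its output $x_i$. If there are too few tickets or $\hat t\le0$, keep $x_i=y_i$.
> 4. After tick $K$, start the next epoch from $x_K$.

All the probabilities are at most one because $n\ge q$. The coordinator never needs the numbers $t_i$, since it sees which tickets arrive before which ticks.

### 2.3 Results in the tracking setting

**Theorem 2.1 (Upper bound).** *Let $T\ge3$ and $0<\delta<1/2$. Under Assumptions 1–3 there is a protocol, with messages of $O(d\log(dMT/\delta))$ bits, that has the following property on every adaptive stream. With probability at least $1-\delta$, its model is $\varepsilon$-accurate at all times $t\le T$ and the number of messages is*
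$$O\Big(\Gamma M\log T\cdot\log^4\frac{M\log T}{\delta}\Big).$$

The lower bounds apply to a weaker guarantee. For $Q,B\ge1$, call a protocol a *$(Q,B,p)$-tracker* if its messages have at most $B$ bits and the following holds for every fixed admissible stream and every single time $t$: with probability at least $p$, the model $\hat x_t$ is $\varepsilon$-accurate and the whole run uses at most $Q$ messages. Shared randomness is allowed.

**Theorem 2.2 (Lower bound on messages).** *There are absolute constants $c_0,C>0$ such that the following holds in each of the cases (S) and (C). Let $M\ge C$, $3\le k\le M^2$, $T\ge3kM$ and $d\ge C(k+\kappa^{3/2})\log(BT)$. For a suitable ball $W$, every $(Q,B,2/3)$-tracker has*
$$Q\ge c_0\,\Gamma M\log\frac{T}{kM}.$$

In the original parameters, the optimal number of messages per doubling is as follows, up to logarithmic factors.

| | Smooth ($L\le G^2/\varepsilon$) | Nonsmooth |
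|---|---|---|
| (S) | $\dfrac G\mu\sqrt{kL/\varepsilon}$ | $\sqrt k\,\dfrac{G^2}{\mu\varepsilon}$ |
| (C) | $\dfrac{GD}\varepsilon\Big(\sqrt k+\min\big\{LD^2/\varepsilon,\ D\sqrt{kL/\varepsilon}\big\}\Big)$ | $\sqrt k\,\dfrac{G^2D^2}{\varepsilon^2}$ |

For bounded $\kappa$ in case (S), the total number of bits is also optimal up to logarithmic factors, in every dimension.

**Theorem 2.3 (Lower bound on bits).** *In case (S), let $M\ge C$, $k\le M^2$, $T\ge3kM$ and $d\ge1$. For a suitable ball $W$, every $(Q,B,1-10^{-4})$-tracker has*
$$Q\,(B+\log T)\ge c_0\,d\sqrt k\,M\log\frac T{kM}.$$

### 2.4 Application to logistic regression

Let $f_t(x)=\log(1+e^{-b_t\langle a_t,x\rangle})+\frac\mu2\|x\|^2$, with $\|a_t\|\le1$, $b_t=\pm1$ and $\mu\le1$. Every $F_t$ has its unconstrained minimizer in the ball $W$ of radius $1/\mu$. The assumptions hold with $G=2$ and $L=\mu+1/4$.

For $k\le4/(\mu\varepsilon)$, Theorem 2.1 gives $\tilde O(\mu^{-1}\sqrt{k/\varepsilon}\,\log T)$ messages, with no assumption on how the examples are generated or assigned to sites. Now fix $\mu$ and take $\varepsilon$ of order $1/T$, the statistical error of the final model. The protocol then sends $\tilde O(\sqrt{kT})$ messages. Periodic retraining sends about $k\sqrt T$, and forwarding the data sends $T$.

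## 3 Related work

**Distributed monitoring.** Huang, Yi and Zhang [HYZ12] showed that tracking a count to relative error $1/M$ takes $\Theta(\sqrt kM)$ messages per doubling. Xiong, Zhu and Huang [XZH23] obtained this rate, up to logarithmic factors, for adaptive streams. These results, and their use for Bayesian networks in [ZTC18], are the closest to ours. For general convex losses we know of no earlier worst-case bounds beyond the two generic ones in Table 1.

| Method | Messages per doubling | Further requirements |
|---|---|---|
| Retrain at each tick using [LMH15, All17] | $(k+\sqrt{k\kappa})M$ | none |
| Forward a sample [CMYZ12, SSSS09] | $M^2$ | a loss fits in a message; oblivious stream |
| **This work, upper bound** | $\sqrt{k\kappa}\,M$ | none |
| **This work, lower bound** | $\sqrt{k\kappa}\,M$ | high dimension |

*Table 1: Case (S), ignoring logarithmic factors.*

**Variance reduction techniques.** Cached gradients come from SVRG and SAGA [JZ13, DBL14]. Algorithm 1 is an SVRG inner loop, and Lemma 5.1 is the standard variance bound [JZ13, XZ14]. Caches for growing sums are used for sampling in [LMV19] and for minimization in [MSDC24]. Both count gradient evaluations on one machine that sees every arrival. Nested and tree-shaped gradient estimators appear in [ZXG18, AFKT21]. Obtaining robustness from fresh estimates of dyadic differences is an idea of Woodruff and Zhou [WZ21].

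**Lower bounds for distributed optimization.** For a single optimization problem, Arjevani and Shamir [AS15] prove a $\sqrt\kappa$ round bound under a span assumption. Woodworth and Srebro [WS16] prove a $\sqrt{k\kappa}$ bound for gradient and proximal oracles, and we borrow their layout of parallel chains. The bit bounds of [TL87, KA21] allow general protocols but do not grow polynomially with $\kappa$. To handle general protocols we combine the pointer-chasing argument of Nisan and Wigderson [NW93] with maxima over many nearly orthogonal directions, a device used by Feldman [Fel16]. Theorem 2.3 follows the pattern of lower bounds for distributed mean estimation [ZDJW13].

## 4 Proof overview

We describe case (S) and ignore logarithmic factors.

**Bounding the drift (Lemmas 5.3 and 5.4).** A $1/M$ fraction of new data arrives between ticks. A model that is $h$ ticks old is therefore $h^2\varepsilon$-accurate. By smoothness, the gradients of a random loss at this model and at the current one differ by $O(Lh^2\varepsilon)$ in mean square.

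**Bounding the error of the cache (Lemma 5.5).** Algorithm 1 needs the full gradient to accuracy $\sqrt{\mu\varepsilon}$. Correcting a cache of age $h$ thus takes $\kappa h^2$ samples. Only one tick in $h$ does this, so the cost per tick is $\sum_h\kappa h=O(\kappa K)$. Synchronization costs $k/K$ per tick, and the two costs balance at $\sqrt{k\kappa}$. The coins used at a tick affect no earlier output, so adaptivity does no harm.

**Encoding pointers in convex losses (Lemma 6.2).** Pairs of sites hold large random tables, which form chains of length about $\max\{1,\sqrt{\kappa/k}\}$. A small amount of new data selects a starting pointer, and the minimizer then spells out the pointers that follow it in every chain.

**Bounding the information about unreached pointers (Lemma 6.3).** The tables are too large to send in advance. Each new starting pointer forces the protocol to follow a constant fraction of the links, at one message per link.

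## 5 Proof of the upper bound (Theorem 2.1)

Write $x_t^\star$ for a minimizer of $F_t$ on $W$, and $\mathrm{gap}_t(x)=F_t(x)-F_t(x_t^\star)$.

We first account for finite precision. The diameter of $W$ is at most $2MR$; in case (S) this is the bound $2G/\mu$. Every gradient is requested at a point of $W$, from a function that is $O(G^2/\varepsilon)$-smooth and has gradient norm at most $G$ there. Rounding requests and replies to $O(\log(dMT/\delta))$ bits per coordinate therefore gives errors at most $G(MT/\delta)^{-C'}$, for any desired constant $C'$. Likewise the first model, after rounding and projection onto $W$, is $\varepsilon/4$-accurate.

### 5.1 Bounding the variance and the error of one refinement

Let $\psi$ be a random convex $L$-smooth function on $\mathbb R^d$, drawn from a finite family, and let $\Psi=\mathbb E\psi$. Let $V$ be compact and convex, let $w^\star$ minimize $\Psi$ on $V$, and put $\mathrm{gap}(x)=\Psi(x)-\Psi(w^\star)$.

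**Lemma 5.1.** *For $x,y\in V$, we have $\mathbb E\|\nabla\psi(x)-\nabla\psi(y)\|^2\le4L(\mathrm{gap}(x)+\mathrm{gap}(y))$.*

*Proof.* Convexity and smoothness give
$$\|\nabla\psi(x)-\nabla\psi(w^\star)\|^2\le2L\big(\psi(x)-\psi(w^\star)-\langle\nabla\psi(w^\star),x-w^\star\rangle\big).$$
Since $\langle\nabla\Psi(w^\star),x-w^\star\rangle\ge0$, the expectation is at most $2L\,\mathrm{gap}(x)$. Do the same for $y$ and use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

**Lemma 5.2.** *Suppose that $V$ has diameter at most $D_V$, that $\mathrm{gap}(y)\le\Delta$, and that $N\ge10^4\Lambda(1+LD_V^2/\Delta)$. Run Algorithm 1 on independent copies $\psi_r$ of $\psi$, with*
$$g_r=\nabla\Psi(y)+\nabla\psi_r(w_{r-1})-\nabla\psi_r(y)+e_r ,$$
*where $e_r$ depends only on $\psi_1,\dots,\psi_r$ and $\|e_r\|\le\Delta/(16D_V)$. With probability at least $1-e^{-\Lambda}$, the output has gap at most $\Delta/4$.*

*Proof.* Let $\Delta_r=\mathrm{gap}(w_r)$ and $\zeta_r=g_r-e_r-\nabla\Psi(w_{r-1})$. Given the past, $\zeta_r$ has mean zero and norm at most $2LD_V$. By Lemma 5.1, its second moment is at most $v_r=4L(\Delta_{r-1}+\Delta)$.

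Smoothness and convexity give the first inequality below, and the projection gives the second:
$$\Delta_r\le\langle\nabla\Psi(w_{r-1}),w_r-w^\star\rangle+\tfrac L2\|w_r-w_{r-1}\|^2,$$
$$2\eta\langle g_r,w_r-w^\star\rangle\le\|w_{r-1}-w^\star\|^2-\|w_r-w^\star\|^2-\|w_r-w_{r-1}\|^2 .$$
Also $\langle\zeta_r,w_{r-1}-w_r\rangle\le\eta\|\zeta_r\|^2+\|w_r-w_{r-1}\|^2/(4\eta)$. As $\eta\le1/(2L)$, these combine to give
$$\Delta_r\le\frac{\|w_{r-1}-w^\star\|^2-\|w_r-w^\star\|^2}{2\eta}+X_r+\frac\Delta{16},\tag{2}$$
where $X_r=\langle\zeta_r,w^\star-w_{r-1}\rangle+\eta\|\zeta_r\|^2$.

We have $|X_r|\le2D_V\|\zeta_r\|\le4LD_V^2$. Conditionally on the past, $\mathbb EX_r\le\eta v_r$ and $\mathbb EX_r^2\le4D_V^2v_r$. Take $\lambda=\eta/(4D_V^2)$, so that $\lambda|X_r|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that $\exp\big(\lambda\sum_r(X_r-2\eta v_r)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
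$$\sum_{r=1}^NX_r\le\frac1{16}\sum_{r=1}^N(\Delta_{r-1}+\Delta)+512LD_V^2\Lambda .$$
Summing (2) and using $\Delta_0\le\Delta$, we get
$$\frac{15}{16}\sum_{r=1}^N\Delta_r\le576LD_V^2\Lambda+\frac\Delta{16}+\frac{2N\Delta}{16}\le\frac{3N\Delta}{16}.$$
By convexity, the output has gap at most $\Delta/5$. ∎

### 5.2 Bounding the drift between ticks

The probability of a clock ticket does not depend on the item's loss or site. The tick times are therefore functions of the clock coins alone. We imagine these coins continuing past the end of the stream. Let $I=\lceil33M\ln T\rceil+1$.

**Lemma 5.3.** *With probability at least $1-2Ie^{-\Lambda}$, each of the first $I$ intervals between ticks has length between $n/(16M)$ and $n/(4M)$, where $n$ is the start of its epoch. In that case $t\le2n$ throughout each epoch, and fewer than $I$ ticks occur by time $qT$.*

*Proof.* An interval ends at its $16\Lambda$-th clock ticket. The expected number of clock tickets is at most $8\Lambda$ among $\lfloor n/(16M)\rfloor$ items, and at least $31\Lambda$ among $\lfloor n/(4M)\rfloor$ items. By Chernoff bounds, each of the two failures has probability at most $e^{-\Lambda}$.

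As $K\le M$, an epoch ends by time $2n$. Each tick thus multiplies the time by at least $1+1/(32M)\ge e^{1/(33M)}$, and time runs from $q$ to $qT$. ∎

From now on we fix clock coins for which this event holds. We also fix any randomness of the adversary.

**Lemma 5.4.** *Within an epoch, suppose that $\mathrm{gap}_{t_i}(x)\le\varepsilon/4$ and $t_i\le t\le t_{i+h}$, where $h\ge1$. Then*
$$\mathrm{gap}_t(x)\le h^\omega\varepsilon\qquad\text{and}\qquad\|x-x_t^\star\|^2\le2h^\omega R^2 .$$

*Proof.* The items after $t_i$ form a fraction $\rho\le h/(4M)$ of the first $t$. Separating them from the older items gives
$$\mathrm{gap}_t(x)\le\varepsilon/4+\rho G\|x-x_t^\star\| .$$
In case (C) the distance is at most $R$, so the right side is at most $(1+h)\varepsilon/4$.

In case (S) we have $\|x-x_t^\star\|^2\le2\,\mathrm{gap}_t(x)/\mu$, so the last term is at most $\mathrm{gap}_t(x)/2+\rho^2G^2/\mu$. Hence $\mathrm{gap}_t(x)\le\varepsilon/2+h^2\varepsilon/8\le h^2\varepsilon$. The distance bound follows by strong convexity. ∎

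### 5.3 Bounding the error of the cache

Let $S_i=\sum_{s\le t_i}\phi_s(y_i)$ and $\sigma=nG/M$. Let $E_i$ be the difference between the two sampled terms of (1), evaluated without rounding, and $S_i-S_{i'}$. Call tick $i$ *good* if
$$\|E_i\|\le\frac{\sigma}{1000(J+1)}\qquad\text{and}\qquad\mathrm{gap}_{t_i}(x_i)\le\frac\varepsilon4 .$$

We use the vector Bernstein inequality [Pin94]. If $Y_s$ are independent mean-zero Euclidean vectors with $\|Y_s\|\le b$ and $\sum_s\mathbb E\|Y_s\|^2\le v$, then
$$\mathbb P\Big(\Big\|\sum_sY_s\Big\|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2v+2ab/3}\Big).\tag{3}$$

**Lemma 5.5 (Induction step).** *Condition on all coins used at earlier ticks, and suppose those ticks are good. Then tick $i$ is good with probability at least $1-4e^{-\Lambda}$.*

*Proof.* Index the coins by epoch, item number and type of ticket. With the clock fixed, the set of coins used at each tick is deterministic. These sets are disjoint; for arrival tickets, this is because ticks of the same level have disjoint windows $(t_{i'},t_i]$. The earlier models, and hence the stream up to time $t_i$, are determined by the coins of earlier ticks. So the coins of tick $i$ keep their product distribution under the conditioning.

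*The sampling error.* Write $h=h(i)$ and $d_s=\phi_s(y_i)-\phi_s(y_{i'})$. Then
$$S_i-S_{i'}=\sum_{s\le t_{i'}}d_s+\sum_{t_{i'}<s\le t_i}\phi_s(y_i),$$
so $E_i$ is a sum of independent mean-zero vectors.

The model $y_i$ is one tick old, and $y_{i'}$ is at most $h+1\le2h$ ticks old. By Lemma 5.4, their gaps at time $t_i$ sum to at most $5h^\omega\varepsilon$, and $\|y_i-y_{i'}\|\le5h^\omega R$. Smoothness and Lemma 5.1 give
$$\|d_s\|\le5LRh^\omega,\qquad\sum_{s\le t_i}\|d_s\|^2\le40nLh^\omega\varepsilon .$$
Since $LR/\kappa=\varepsilon/R=G/M$, the centered correction terms have norm at most $5\sigma/A$ and total variance at most $40\sigma^2/A$.

The window contains at most $hn/(4M)$ items, and $\|\phi_s(y_i)\|\le\sqrt2G$. So the centered arrival terms have norm at most $\sqrt2\sigma/A$ and total variance at most $\sigma^2/(2A)$.

Apply (3) with $a=\sigma/(1000(J+1))$. The probability that $\|E_i\|>a$ is at most $2\exp(-Aa^2/(84\sigma^2))\le2e^{-\Lambda}$.

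*The gradient estimate.* Suppose that $\|E_i\|\le a$. The sequence $i,i',(i')',\dots$ reaches $0$ in at most $J+1$ steps, so the sampling errors contribute at most $\sigma/1000$ to $\hat S_i-S_i$. The number of terms and their weights are polynomial in $MT/\delta$. For large $C'$, rounding therefore contributes at most another $\sigma/1000$. Hence $\hat t\ge0.99n$, and
$$\Big\|\frac u{\hat t}-\nabla F_{t_i}(y_i)\Big\|\le\frac{\|u-t_i\nabla F_{t_i}(y_i)\|+G|t_i-\hat t|}{\hat t}\le\frac{\sqrt2\,\sigma/500}{0.99n}\le\frac{\varepsilon}{300R}.$$

*The refinement.* The number of available step tickets is Poisson with mean at least $2N$. It is below $N$ with probability at most $e^{-N/4}\le e^{-\Lambda}$. Given their number, the shuffled tickets name independent uniform items of $\{1,\dots,t_i\}$.

By Lemma 5.4, $\mathrm{gap}_{t_i}(y_i)\le\varepsilon$ and $x^\star_{t_i}\in V$. Including rounding, the errors $e_r$ have norm at most $\varepsilon/(64R)$. Lemma 5.2 with $D_V=4R$ and $\Delta=\varepsilon$ completes the proof. ∎

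### 5.4 Counting the messages; proof of the main theorem

**The regime $LR^2/\varepsilon\le k$.** By Lemma 5.5 and a union bound, all ticks are good except with probability $4Ie^{-\Lambda}$. Lemma 5.4 with $h=1$ then gives $\varepsilon$-accuracy at all times.

Each ticket causes $O(1)$ messages, and each synchronization causes $O(k)$. An epoch involves at most $2n$ items, of which at most $Kn/(4M)$ are new. Its expected numbers of correction, arrival, step and clock tickets are therefore at most
$$2A\kappa\sum_{i\le K}h(i)^\omega,\qquad AK^2/2,\qquad4NK,\qquad16\Lambda K .$$
At most $K/h$ ticks have $h(i)=h$. So the sum is at most $2K^2$ if $\omega=2$, and at most $K(J+1)$ if $\omega=1$. By the choice of $K$, an epoch costs $O(K\Gamma A(J+1))$ messages in expectation.

There are at most $I/K+1\le2I/K$ epochs, and $J=O(\Lambda)$, so the expected total is $O(I\Gamma\Lambda^4)$. Given the clock, the number of other tickets is a sum of independent Bernoulli and Poisson variables. By a Chernoff bound, the total is $O(I\Gamma\Lambda^4)$ except with probability $e^{-\Lambda}$.

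**The regime $LR^2/\varepsilon>k$.** Now $\kappa\ge k$ and $\Gamma=\Theta(\sqrt{k\kappa})$. Take $K=1$ and keep only the clock tickets. At each tick the coordinator collects the counts and retrains by the Catalyst method [LMH15]. We give the details in order to cover rounding and nonsmooth losses.

Let $y$ be the previous model and $V=W\cap\mathrm B(y,2R)$. By Lemma 5.4, $V$ contains $x_t^\star$. If $L\le G^2/\varepsilon$, let $\psi_j$ be the average loss at site $j$, and put $\tilde L=L$. Otherwise put $\tilde L=8G^2/\varepsilon$, extend that average from $W$ to a $G$-Lipschitz convex function on $\mathbb R^d$, and let $\psi_j$ be its $\tilde L$-smooth Moreau envelope. This lowers its values on $W$ by at most $G^2/(2\tilde L)=\varepsilon/16$. In both cases it suffices to minimize $\Psi=\mathbb E\psi_j$ on $V$ to accuracy $\varepsilon/8$, where $j$ is drawn in proportion to the counts.

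We use the following special case of [SLB11, Proposition 2]. Let $z_0=w_0\in V$. Let $w_r$ minimize $\Psi+\frac\lambda2\|\cdot-z_{r-1}\|^2$ on $V$ to accuracy $\tau$, and let $z_r=w_r+\frac{r-1}{r+2}(w_r-w_{r-1})$. Then
$$\Psi(w_r)-\min_V\Psi\le\frac{2\lambda}{(r+1)^2}\Big(\operatorname{diam}V+5r^2\sqrt{\tau/\lambda}\Big)^2 .$$
Take $\lambda=\tilde L/k$, $r=\lceil36\sqrt{\lambda R^2/\varepsilon}\,\rceil=O(\sqrt{\kappa/k})$ and $\tau=\lambda R^2/r^4$. The right side is then at most $\varepsilon/8$.

Each subproblem is an average of $\lambda$-strongly convex, $(k+1)\lambda$-smooth functions. Given a point $w$ with gap at most $\Delta$, collect the full gradient at $w$ and apply Lemma 5.2 on $V\cap\mathrm B(w,\sqrt{2\Delta/\lambda})$. This reduces the bound on the gap to $\Delta/4$ with $O(k\Lambda)$ messages. While $\Delta\ge\tau$, the lemma tolerates errors of size $G/\mathrm{poly}(2M)$, which covers rounding. The initial gap is at most $4GR+32\lambda R^2\le\tau\cdot\mathrm{poly}(2M)$, so $O(\log(2M))$ applications suffice.

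A tick thus costs $O(\sqrt{k\kappa}\,\Lambda^2)$ messages, and fails with probability $O(M\log(2M))\,e^{-\Lambda}$.

In both regimes, the choice of $\Lambda$ makes the total failure probability at most $\delta$. ∎

## 6 Proof of the lower bounds (Theorems 2.2 and 2.3)

Replacing $f(x)$ by $f(Rx)/\varepsilon$, we may take $\varepsilon=R=1$. It then suffices to construct $\kappa$-smooth convex losses whose gradients have norm at most $M$ on $W$. In case (S) they must be $1$-strongly convex. In case (C), $W$ must have diameter at most $1$. Put $\theta=2^{-18}$ and assume $M\ge1/\theta$.

### 6.1 Phases and transcripts

Given $\rho\in[1/M,1/2]$ and an integer *modulus* $b\le2k$, put $t_0=0$ and $t_1=b$. For $p\ge2$, let $t_p$ be the least multiple of $b$ that is at least $(1+2\rho)t_{p-1}$. *Phase $p$* consists of the times in $(t_{p-1},t_p]$. We have
$$t_p-t_{p-1}\ge\rho\,t_p,\qquad t_p\le\frac b{2\rho}(1+2\rho)^p\le kMe^{2\rho p}.$$
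Since $T\ge3kM$, the number $P$ of complete phases satisfies
$$P\ge\frac1{4\rho}\ln\frac T{kM}.\tag{4}$$
We pad the stream to length $T$ with arbitrary admissible losses.

Phase $p$ *succeeds* if the model at time $t_p$ is accurate and the whole run uses at most $Q$ messages. Let $Q_p$ be the number of messages in phase $p$ if it succeeds, and $0$ otherwise. Then $\sum_pQ_p\le Q$ always.

In our streams, the site that receives each loss is fixed in advance, and the sites have independent random inputs. Fix the protocol's coins. A *turn* is one party's reaction to an arrival or a message. The *transcript* lists the turns with the messages sent in each. If a turn would bring the total above $Q$, we record only "overflow" for it and end the transcript. Arrivals that cause no message can be left implicit, so a transcript can be written in $O(Q(B+\log T))$ bits.

We use the standard *product property*. The inputs that produce a given prefix of the transcript form a product set over the sites. The factor of a site consists of the inputs on which it acts as recorded in its own turns. In particular, the sites' inputs remain independent given the prefix.

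### 6.2 Quadratic losses

Use $k'=\min\{k,\lfloor\theta^2M^2\rfloor\}=\Theta(k)$ sites, modulus $k'$, and $\rho=200\sqrt{k'}/M$. Put $g=50$. For each phase $p$, site $j$ draws an independent vector $z_j^p$ of norm $g/\sqrt{k'}$. It receives $(t_p-t_{p-1})/k'$ copies of
$$\frac12\|x\|^2-\frac{k'}{t_p-t_{p-1}}\big\langle t_pz_j^p-t_{p-1}z_j^{p-1},x\big\rangle .$$
The linear coefficient has norm at most $2g\sqrt{k'}/\rho=M/2$. So the gradient bound holds on every centered ball of radius at most $M/2$. By telescoping,
$$F_{t_p}(x)=\tfrac12\|x\|^2-\langle z^p,x\rangle,\qquad z^p=\sum_jz_j^p .$$

**Lemma 6.1.** *Let $d\ge k$ and let $W$ be the centered ball of radius $1/2$. In both cases (S) and (C), every $(Q,B,2/3)$-tracker has $Q=\Omega\big(\sqrt kM\log\frac T{kM}\big)$.*

*Proof.* Let $z_j^p=\pm(g/\sqrt{k'})e_j$, with a uniform sign. The minimum of $F_{t_p}$ on $W$ is $1/8-g/2$. If $x\in W$ has the correct sign in a fraction $\varphi$ of the first $k'$ coordinates, then $F_{t_p}(x)\ge-g\sqrt\varphi/2$. Accuracy therefore forces $\varphi\ge(1-9/(4g))^2>0.9$.

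Fix everything except the sign of $z_j^p$. If site $j$ is silent during phase $p$ for both signs, the coordinator holds the same model at time $t_p$ for both. Hence the event that site $j$ is silent and its sign is correct has probability at most $1/2$. It follows that $\mathbb EQ_p\ge(\frac23\cdot0.9-\frac12)k'=k'/10$. Sum over $p$ and use (4). ∎

*Proof of Theorem 2.3.* Let $z_j^p=g\,\xi_j^p/\sqrt{k'd}$, with $\xi_j^p$ uniform in $\{\pm1\}^d$. Let $W$ have radius $g\sqrt{k'}\le M/2$. Then $z^p\in W$, and accuracy means $\|\hat x_{t_p}-z^p\|^2\le2$. Also $\mathbb E\|z^p\|^4\le3g^4$.

Let $\Pi$ consist of the coins and the transcript. Let $\tilde z=\hat x_{t_p}$ if there is no overflow and $\|\hat x_{t_p}\|\le11g$, and let $\tilde z=0$ otherwise. This is a function of $\Pi$. On success,
$$\|\tilde z-z^p\|^2\le2+\|z^p\|^2\,\mathbf 1\{\|z^p\|>10g\}.$$
On failure, $\|\tilde z-z^p\|^2\le242g^2+2\|z^p\|^2$. The fourth-moment bound and Cauchy–Schwarz give
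$$\mathbb E\|\tilde z-z^p\|^2\le2+0.03g^2+242\cdot10^{-4}g^2+2\sqrt3\cdot10^{-2}g^2\le g^2/4 .$$

The sites are independent given $\Pi$, so their conditional variances add. Hence the expected conditional variance of a sign, averaged over the $k'd$ signs of the phase, is at most $1/4$. The entropy of a sign, in bits, is at most the square root of its variance. By Jensen's inequality and subadditivity, all $Pk'd$ signs together have conditional entropy at most $Pk'd/2$.

The transcript therefore carries at least $Pk'd/2$ bits. Comparing this with its length and using (4) proves the theorem. ∎

### 6.3 Encoding pointers in convex losses

Assume $\kappa\ge\theta^{-2}$. Let $c$ be an integer with $1\le c\le\min\{(k-1)/2,\theta^2M^2\}$. We build $c$ chains of $\ell$ links each. Set
$$\ell=\max\{1,\lfloor\theta\sqrt{\kappa/c}\rfloor\},\qquad\gamma=\frac1{8\ell},\qquad\mu_0=256,\qquad L'=\frac\kappa2,$$
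$$r^2=\frac1{16c\ell},\qquad r_0^2=\frac1{32}+\frac{c\ell\mu_0}{4L'},\qquad\nu=4c\mu_0r .$$
Note that $c\ell^2\le\max\{c,\theta^2\kappa\}\le\theta^2M^2$, and hence $r_0\le\theta M$.

Choose unit vectors $v_1,\dots,v_m\in\mathbb R^{d_0}$ with $|\langle v_a,v_b\rangle|\le\gamma$ for $a\ne b$. Random sign vectors show that $d_0=O(\ell^2\log m)$ suffices. The variable $x$ has a root block $x^0$ and blocks $x^{j,i}$ for $1\le j\le c$ and $1\le i\le\ell$, each in $\mathbb R^{d_0}$. We write $x^{j,0}=x^0$. Any further coordinates appear only in the term $\|x\|^2$.

Link $(j,i)$ has an independent, uniformly random table $\pi_{j,i}:[m]\to[m]$. Define
$$\chi_{j,i}(x)=\max_{b\in[m]}\Big\{\alpha_i\langle v_b,x^{j,i-1}\rangle-\beta_i\langle v_{\pi_{j,i}(b)},x^{j,i}\rangle\Big\},$$
where
$$\alpha_1=64\mu_0r_0,\qquad\alpha_i=2(\ell-i+1)\nu\quad(2\le i\le\ell+1),\qquad\beta_i=(2(\ell-i)+1)\nu .$$
Let $h_{j,i}(x)=\min_z\{\chi_{j,i}(z)+\frac{L'}2\|x-z\|^2\}$ be the Moreau envelope. It is convex and $L'$-smooth, and it depends on two blocks only. Its gradient is characterized by
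$$\nabla h_{j,i}(x)=w\iff w\in\partial\chi_{j,i}(x-w/L').\tag{5}$$

A root pointer $a\in[m]$ determines pointers $a_{j,0}=a$ and $a_{j,i}=\pi_{j,i}(a_{j,i-1})$. With $g=17\mu_0r_0$, put
$$F^a(x)=\frac{\mu_0}2\|x\|^2-g\langle v_a,x^0\rangle+\frac1{4c}\sum_{j,i}h_{j,i}(x).$$
To *decode* a block $x^{j,i}$ is to return the index $b$ for which $rv_b$ is nearest to it.

**Lemma 6.2.** *The minimizer $\bar x$ of $F^a$ on $\mathbb R^d$ has $\bar x^0=r_0v_a$ and $\bar x^{j,i}=rv_{a_{j,i}}$. If $F^a(x)\le F^a(\bar x)+1$, then at least $c\ell/2$ of the blocks $x^{j,i}$ decode to $a_{j,i}$.*

*Proof.* We claim that $\nabla h_{j,i}(\bar x)$ equals $(\alpha_iv_{a_{j,i-1}},-\beta_iv_{a_{j,i}})$ on its two blocks. By (5), it suffices that the piece $b=a_{j,i-1}$ attains the maximum in $\chi_{j,i}$ at the point $(sv_{a_{j,i-1}},s'v_{a_{j,i}})$. Here $s'=r+\beta_i/L'$, while $s=r_0-\alpha_1/L'$ for $i=1$ and $s=r-\alpha_i/L'$ for $i\ge2$.

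That piece has value $\alpha_is-\beta_is'$. If $s\ge0$, every other piece has value at most $\gamma(\alpha_is+\beta_is')$. So it is enough to verify
$$\alpha_is(1-\gamma)\ge\beta_is'(1+\gamma).\tag{6}$$

For $i=1$, we have $L'\ge128\mu_0$, so $s\ge r_0/2$ and
$$\alpha_1s\ge32\mu_0r_0^2=\mu_0+8c\ell\mu_0^2/L' .$$
Since $\beta_1\le2\ell\nu=8c\ell\mu_0r$, we also have $\beta_1s'\le\mu_0/2+4c\ell\mu_0^2/L'$. Thus $\alpha_1s\ge2\beta_1s'$, and (6) follows from $\gamma\le1/3$.

For $i\ge2$, we have $\ell\ge2$ and so $c\ell^2\le\theta^2\kappa$. Both $\alpha_i/(L'r)$ and $\beta_i/(L'r)$ are then at most $16\mu_0c\ell/\kappa\le\gamma$. Hence $s\ge(1-\gamma)r$ and $s'\le(1+\gamma)r$. Now (6) follows from
$$\frac{\beta_i}{\alpha_i}\le1-\frac1{2\ell}=1-4\gamma\le\Big(\frac{1-\gamma}{1+\gamma}\Big)^2 .$$

By the claim, the root block of $\nabla F^a(\bar x)$ is $(\mu_0r_0-g+\alpha_1/4)v_a=0$. Block $(j,i)$ is $\big(\mu_0r+(\alpha_{i+1}-\beta_i)/(4c)\big)v_{a_{j,i}}$, which vanishes because $\beta_i-\alpha_{i+1}=\nu$. So $\bar x$ is the minimizer.

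Finally, strong convexity gives $\|x-\bar x\|^2\le2/\mu_0$. The vectors $rv_b$ are at distance at least $r$ from one another, so a wrongly decoded block contributes at least $r^2/4$ to $\|x-\bar x\|^2$. There are at most $8/(\mu_0r^2)=c\ell/2$ such blocks. ∎

**The stream.** Site $2j-1$ owns the odd links of chain $j$, and site $2j$ owns the even links. Site $k$ holds independent uniform roots $a^1,\dots,a^P$. Use modulus $4c$ and $\rho=8g/M$, which lies in $[1/M,1/2]$. Phase $p$ has two parts.

1. Each of the $2c$ chain sites receives $(t_p-t_{p-1})/(4c)$ copies of $\frac{\mu_0}2\|x\|^2+\sum h_{j,i}(x)$, where the sum is over the links it owns.
2. Then site $k$ receives $(t_p-t_{p-1})/2$ copies of
$$\frac{\mu_0}2\|x\|^2-\frac{2g}{t_p-t_{p-1}}\big\langle t_pv_{a^p}-t_{p-1}v_{a^{p-1}},x^0\big\rangle .$$

By telescoping, $F_{t_p}=F^{a^p}$. Let $W$ be the centered ball of radius $r_0+1/4$, which contains $\bar x$.

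We check that the losses are admissible. They are $\mu_0$-strongly convex. The links of one site use disjoint blocks, so the smoothness is at most $\mu_0+L'\le\kappa$. On $W$, the quadratic term has gradient norm at most $\mu_0(r_0+1/4)\le M/2$. The linear term has gradient norm at most $4g/\rho=M/2$. By (5), the links of one site have squared gradient norm at most
$$\alpha_1^2+2\ell(2\ell\nu)^2=(64\mu_0r_0)^2+8\mu_0^2c\ell^2\le M^2/4 .$$

### 6.4 Bounding the information about unreached pointers

Fix the coins, a phase $p$ and a chain. Write $\pi_i$ for the chain's tables and $a_0=a^p,a_1,\dots,a_\ell$ for its pointers. Let $\tau_0$ be the first turn of part 2 of the phase. For $i\ge1$, let $\tau_i$ be the first turn of the owner of link $i$ that comes after $\tau_{i-1}$, within the phase. Link $i$ is *reached* if $\tau_i$ exists.

**Lemma 6.3.** *For some $H=O(Q(B+\log T)+\ell\log m)$, the following holds. The probability that the phase succeeds, link $i$ is not reached, and its block of $\hat x_{t_p}$ decodes correctly is at most $1/m+\ell\sqrt{H/(2m)}$.*

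*Proof.* Let $Z_i$ consist of $a_0,\dots,a_{i-1}$ and the transcript strictly before $\tau_i$. If $\tau_i$ does not exist, use the transcript up to the end of the phase or the overflow. Each $Z_i$ has entropy at most $H$. Let $U$ be the uniform distribution on $[m]$, and put
$$e_i=\mathbb E\,\big\|\mathrm{Law}(a_i\mid Z_i)-U\big\|_{\mathrm{TV}} .$$
The root $a_0$ is independent of $Z_0$, so $e_0=0$.

A prefix of the transcript determines whose turn is next, and whether the phase has ended. Once the pointer values are given, each equation $a_{i'}=\pi_{i'}(a_{i'-1})$ constrains a single site. By the product property, each event $\{Z_i=z\}$ is therefore a product set.

Passing from $Z_{i-1}$ to $Z_i$ does not change the factor of the owner of link $i$. Indeed, that site has no turn in the added part of the transcript, and the added pointer $a_{i-1}$ comes from another site's input. Hence
$$\mathrm{Law}(\pi_i\mid Z_i)=\mathrm{Law}(\pi_i\mid Z_{i-1}).$$

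Let $\vartheta(z,b)\in[0,1]$ be the total variation distance between $\mathrm{Law}(\pi_i(b)\mid Z_{i-1}=z)$ and $U$. Since $Z_i$ contains $a_{i-1}$, the last display gives
$$e_i=\mathbb E\,\vartheta(Z_{i-1},a_{i-1})\le e_{i-1}+\frac1m\sum_{b\in[m]}\mathbb E\,\vartheta(Z_{i-1},b).$$
The entries of $\pi_i$ are independent, so their mutual informations with $Z_{i-1}$ sum to at most $H$. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{H/(2m)}$. Thus $e_i\le\ell\sqrt{H/(2m)}$.

Any function of $Z_i$ equals $a_i$ with probability at most $1/m+e_i$. If the phase succeeds and link $i$ is not reached, then $Z_i$ determines $\hat x_{t_p}$, so the decoded value is such a function. ∎

### 6.5 Setting the constants; proof of Theorem 2.2

If $\kappa<\theta^{-2}$, then $\Gamma=O(\sqrt k)$ and Lemma 6.1 suffices. Otherwise, consider the stream of Section 6.3.

We show that $Q\ge Pc\ell/4$. For this we may assume $Q\le Pc\ell\le T^3$. Then $m=(BT)^{O(1)}$ makes the bound of Lemma 6.3 at most $1/12$. The dimension used is
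$$O(c\ell^3\log m)=O\big((k+\kappa^{3/2})\log(BT)\big).$$

During part 2 of a phase, a chain site has a turn only when it receives a message. Distinct reached links correspond to distinct such turns. So the number of messages in the phase is at least the number of reached links. By Lemmas 6.2 and 6.3,
$$\mathbb EQ_p\ge\frac23\cdot\frac{c\ell}2-\frac{c\ell}{12}=\frac{c\ell}4 .$$
Summing over $p$ gives $Q\ge Pc\ell/4$. With (4), this is
$$Q=\Omega\Big(\frac{c\ell}{r_0}\,M\log\frac T{kM}\Big).$$

Recall that $r_0^2=1/32+128c\ell/\kappa$. If $c\ell\le2^{-12}\kappa$, then $r_0\le1/4$, and the definition of $\ell$ gives $c\ell\ge\theta\sqrt{c\kappa}/2$. Otherwise $r_0^2\le256c\ell/\kappa$, so $c\ell/r_0\ge\sqrt{c\kappa}/16$. In both cases $c\ell/r_0=\Omega(\sqrt{c\kappa})$.

In case (S), take $c=\lfloor\min\{(k-1)/2,\theta^2M^2\}\rfloor=\Theta(k)$. This proves the theorem.

In case (C), take $c=\lfloor\min\{(k-1)/2,\theta^2\kappa\}\rfloor$. Then $c\ell\le\theta^2\kappa$, so $r_0\le1/4$ and $W$ has diameter at most $1$. Here $\sqrt{c\kappa}=\Omega(\min\{\kappa,\sqrt{k\kappa}\})$. Using whichever is harder of this instance and that of Lemma 6.1 proves the theorem. ∎

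## 7 Discussion and future work

**Losses with short descriptions.** The factor $\sqrt\kappa$ in the lower bound uses losses that are too long to send. Some restriction of this kind is necessary. If a loss fits in one message, forwarding a sample costs $\tilde O(M^2)$ per doubling, which is smaller once $k\kappa\gg M^2$. Lemma 6.1 and Theorem 2.3 do apply to short losses. The optimal dependence on $\kappa$ for generalized linear models remains open.

**Bits and low dimension.** We determine the number of bits only for bounded $\kappa$. For large $\kappa$ and small $d$, cutting-plane methods can use fewer messages than our dimension-free protocol, and we do not know the full trade-off. We have not optimized the constants or the logarithmic factors.

**Posterior distributions.** The sampler of [LMV19] maintains a draw from the posterior on a single machine. It would be interesting to know whether the caches of Algorithm 2 give the same saving in $k$ when the coordinator must hold a posterior sample.
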